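# Least Trimmed and Least Weighted Squares – a Phase Transition in the Sensitivity to One Observation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the least trimmed squares (LTS) and the least weighted squares change when one of $n$ observations is deleted. The $p$ regressors are Gaussian, the disturbances have a smooth symmetric unimodal density, and the rank weights fall from 1 to 0 over $M$ ranks ($M=1$ is LTS). Both $p$ and $M$ are at most a small multiple of $n$. If $M/p$ is small, then with high probability a positive fraction of all single deletions move the estimate by order $p/n$, which is $\sqrt p$ times more than for least squares. The jackknife then overstates the squared error by a factor of order at least $p$. If the weights fall linearly and $M/p$ is large, the effect of a deletion has the least squares order $\sqrt p/n$. Thus in this model smoothing the weights lowers the sensitivity, as Víšek conjectured, and the number of intermediate weights needed is of order $p$.

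**MSC 2020:** 62J05, 62F35

**Key words:** Least trimmed squares, least weighted squares, sensitivity analysis, growing dimension, jackknife.

## Introduction and notation

Let $\|\cdot\|$ denote the Euclidean norm of a vector and the operator norm of a matrix. We consider the linear model

$$Y_i=x_i^T\beta^0+e_i,\qquad i=1,\dots,n,\quad x_i\in R^p.\tag{1}$$

The matrix with rows $x_i^T$ is $X$. A subscript $I$ selects the rows or coordinates in the set $I$, and $\langle I\rangle=|I|+\|X_I\|^2$. Put $r_i(\beta)=Y_i-x_i^T\beta$, and let $t_1(\beta)\le\dots\le t_n(\beta)$ be the ordered absolute residuals.

**Definition 1.** Let $1=w_1=\dots=w_h\ge w_{h+1}\ge\dots\ge w_{h+M}=\dots=w_n=0$. The least weighted squares estimator with *taper length* $M$ is the minimizer $\hat\beta$ over $R^p$ of

$$L(\beta)=\sum_k w_k\,t_k^2(\beta).\tag{2}$$

For $M=1$ it is LTS [10]. The taper is *linear* if $w_k-w_{k+1}=1/M$ for $h\le k<h+M$.

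We write $m=\min L$. Deleting the $\ell$-th observation and keeping the weights gives the estimator $\hat\beta_{-\ell}$, which minimizes

$$L_{-\ell}(\beta)=L(\beta)+\sum_k (w_k-w_{k+1})\big(t_{k+1}^2(\beta)-r_\ell^2(\beta)\big)_+ .\tag{3}$$

The jackknife estimate of the total variance is $V=\frac{n-1}{n}\sum_\ell\|\hat\beta_{-\ell}-\frac1n\sum_k\hat\beta_{-k}\|^2$.

**Assumptions $\mathcal A$.** The $x_i$ are independent $N(0,\mathrm{Id}_p)$. The $e_i$ are i.i.d. and independent of $X$. Their density $f$ is symmetric, strictly decreasing on $[0,\infty)$, and has a bounded continuous derivative. Finally, $h=\lfloor(1-\alpha)n\rfloor$ for a fixed $\alpha\in(0,\frac12]$.

These assumptions hold throughout, although about $h$ we use only $|h-(1-\alpha)n|\le2$. Define $u$ by $P(|e_1|\le u)=1-\alpha$, and put $g=2f(u)$ and $\lambda=1-\alpha-ug>0$. Positive constants $c,C$ depend only on $f$ and $\alpha$ and may change from line to line. By equivariance we take $\beta^0=0$ in the proofs.

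**Remark 1.** For fixed $p$ and bounded regressors, Víšek [14] found that one deletion changes LTS by $O_p(1/n)$. From an implicit term in his representation he argued that LTS can nevertheless be much more sensitive than smooth estimators. He conjectured that smoothly decreasing weights would cure this. Under Assumptions $\mathcal A$, and for small $(p+M)/n$, we show that the excess sensitivity is a factor $\sqrt p$. It survives every taper much shorter than $p$ (Theorem 1) and disappears for linear tapers much longer than $p$ (Theorem 2).

For a rearrangement $v$ of $w$, let $Q_v(y)=\min_\beta\sum v_i(y_i-x_i^T\beta)^2$, so that $m=\min_vQ_v(Y)$. The coefficient of $y_j^2$ in $Q_v$ is rational in $X$ and equals $v_j$ at $x_j=0$. So these quadratic forms are distinct for almost every $X$, and $\hat\beta$ and its weights are almost surely unique. By (3), $\hat\beta_{-\ell}=\hat\beta$ if observation $\ell$ has weight zero.

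## Localization of the solutions

Write $\theta=(\beta,t)$, $\theta^*=(0,u)$ and $\theta(\beta)=(\beta,t_h(\beta))$. A *section at $\theta$* is a set $H$ with $\{i:|r_i(\beta)|<t\}\subset H\subset\{i:|r_i(\beta)|\le t\}$. Put

$$S(H)=X_H^TX_H,\qquad \Psi(\theta,H)=\Big(-\sum_{i\in H}r_i(\beta)x_i,\ |H|-h\Big),\qquad A=\mathrm{diag}(\lambda\,\mathrm{Id}_p,\ g).$$

**Assertion 1.** For every $\eta>0$ there is $\gamma>0$ such that, for $p\le\gamma n$ and $j=\lfloor\gamma n\rfloor$, the following holds with probability at least $1-Ce^{-\gamma n}$. We have $\|X\|^2\le2n$. If

$$\sum_{k\le h-j}t_k^2(\beta)\le\sum_{k\le h+j}t_k^2(0)+j\tag{4}$$

and $|k-h|\le j$, then $\|\beta\|+|t_k(\beta)-u|\le\eta$, and every section $H$ at $(\beta,t_k(\beta))$ satisfies $\|S(H)-h\,\mathrm{Id}\|\le\eta n$.

**Proof.** Let $F_{n,\beta}$ be the empirical distribution function of the $|r_i(\beta)|$. Then
$$\frac1n\sum_{i\le k}t_i^2(\beta)=\int_0^\infty(k/n-F_{n,\beta}(t))_+\,2t\,dt.$$
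By Lemma A.2, $F_{n,\beta}(t)$ is uniformly close to $P(|e_1-x_1^T\beta|\le t)$, which is strictly decreasing in $\|\beta\|$. So for small $\gamma$, (4) forces $\|\beta\|$ and then $|t_k(\beta)-u|$ to be as small as we wish. The set $H$ then differs in a small fraction of indices from $\{i:|e_i|\le u\}$, which is independent of $X$. Lemma A.1 gives the remaining claims. ∎

Condition (4) holds if $\beta$ minimizes $L$ up to an error $j$ after at most $j-M$ observations have been deleted or have had their responses altered. We use this without further comment.

Put $d_i(\theta)=\big||r_i(\beta)|-t\big|$. If $H,H_0$ are sections at $\theta,\theta_0$ and $I=H\triangle H_0$, then

$$\|d_I(\theta_0)\|\le\|\theta-\theta_0\|\,\big(\|X_I\|+|I|^{1/2}\big).\tag{5}$$

If $I$ is a fixed set of size $k$ and $\theta_0$ depends only on $X$ and $Y_{I^c}$, the boundedness of $f$ gives

$$P\big(\|d_I(\theta_0)\|\le D\mid X,Y_{I^c}\big)\le(CD/\sqrt k)^k.\tag{6}$$

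**Assertion 2.** Fix $\theta_0$ and $R\ge p$. With probability at least $1-e^{-R}$, we have $\langle H\triangle H_0\rangle\le CR$ for all sections $H_0$ at $\theta_0$ and $H$ at points within $R/n$ of $\theta_0$.

**Proof.** By Lemma A.1, $E(\|X_I\|+\sqrt k)^{2k}\le(C(p+k))^k$. By (5), (6) and the Cauchy–Schwarz inequality, the probability that some $I=H\triangle H_0$ has size $k$ and $\|X_I\|^2\ge z$ is at most
$$\big(CR\sqrt{p+k}\,/k^{3/2}\big)^k\,P\big(\|X_{\{1,\dots,k\}}\|^2\ge z\big)^{1/2}.$$
For $k\ge C_1R$ the first factor is at most $e^{-2k}$. For smaller $k$ it is at most $e^{C_2R}$, and we take $z=C_3R$ with $C_3$ large. Summing over $k$ ends the proof. ∎

Call $\theta_0$ *$(R,\eta)$-regular* if, for all $\theta,\theta'$ within $R/n$ of $\theta_0$ and all sections $H,H'$ at these points,

$$\begin{gathered}\|\Psi(\theta,H)-\Psi(\theta',H')-nA(\theta-\theta')\|\le\eta R,\\ \|S(H)-S(H')-ng(t-t')\mathrm{Id}\|\le\eta R,\qquad\langle H\triangle H'\rangle\le CR.\end{gathered}\tag{7}$$

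For an integer $s$, call a pair $(\beta,v)$ with $v\in[0,1]^n$ *$s$-admissible* if, with residuals taken at $\beta$,

- $|r_i|<|r_j|$ implies $v_i\ge v_j$;
- $v_i=1$ for $|r_i|<t_{h-s}-s/n$, and $v_i=0$ for $|r_i|>t_{h+s}+s/n$;
- $\|\sum v_ir_ix_i\|\le s$.

Suppose that $\beta$ is covered by Assertion 1 and that $(\beta,v)$ is $s$-admissible after the observations in $J$ have been deleted or have had their responses altered. Ranks shift by at most $|J|$. So, once $v_J$ is redefined, the pair is $C(s+|J|+|J|^{1/2}\|X_J\|)$-admissible for the original sample.

**Assertion 3.** For every small $\eta>0$ there is $\gamma>0$ such that, for $p/\gamma\le s_0\le\gamma n$, the following holds with probability at least $1-Ce^{-\gamma s_0}$. Let $s_0\le s\le\gamma n$, let $(\beta,v)$ be $s$-admissible, and let $\theta=\theta(\beta)$ lie within $\gamma$ of $\theta^*$. Then $\theta$ is $(R,\eta)$-regular for all $R\in[s,2\gamma n]$, and

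$$\|\theta-\theta^*\|^2\le Cs/n,\qquad|t_{h\pm s}(\beta)-t_h(\beta)|\le Cs/n.\tag{8}$$

If $(\beta',v')$ is another such pair and $U$ is the complement of $\{i:v_i=v_i'\in\{0,1\}\}$, then

$$\|\theta(\beta')-\theta\|\le Cs/n,\qquad\langle U\rangle\le Cs,\qquad\|d_U(\theta)\|\le Cs^{3/2}/n.\tag{9}$$

**Proof.** In Steps 1 and 2, $p/R$ and $R/n$ are small in terms of $\eta$.

*Step 1. A fixed $\theta_0$ with $\|\theta_0-\theta^*\|^2\le4R/n$ is $(R,\eta)$-regular with probability at least $1-e^{-c(\eta)R}$.*

Given $x_i$, the residual $r_i(\beta)$ has density $f(\cdot+x_i^T\beta)$. Hence $E\Psi/n$ and $ES/n$ have derivatives which are Lipschitz near $\theta^*$, uniformly in $p$. At $\theta^*$ these derivatives are the linear maps in (7), because $-\int_{-u}^urf'(r)\,dr=\lambda$.

Take a $\tau R/n$-net of the ball of radius $R/n$, with at most $(3/\tau)^{p+1}$ points. By Assertion 2 and $\|X\|^2\le2n$, moving to the nearest net point changes $\Psi$ and $S$ by at most $C\tau R$. We take $\tau$ to be a small multiple of $\eta$.

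For two net points and a unit vector $a$, the increments of $a^T\Psi$ and $a^TSa$ are sums of i.i.d. terms $\xi_i$ with $E|\xi_i|^k\le k!\,C^kR/n$ for $k\ge2$. By Bernstein's inequality they deviate from their means by more than $\eta R/8$ with probability at most $2e^{-c\eta^2R}$. A union bound over pairs of net points and a $\frac14$-net of directions gives the first two inequalities of (7). The third is Assertion 2. The same argument applies to each half of the sample.

*Step 2.* Call $\theta_0$ *$R$-good* if it is $(R,\eta)$-regular and $\|\theta_0-\theta^*\|^2\le R/n$. Let $\mathcal N_R$ be an $R/(2n)$-net of the ball $\|\theta-\theta^*\|\le2\sqrt{R/n}$, with at most $(C\sqrt{n/R})^{p+1}$ points. Put $C_1=5+\|A\|$. *With probability at least $1-e^{-c(\eta)R}$, every $\theta_0\in\mathcal N_R$ at which $\|\Psi\|\le C_1R$ is $R$-good.*

If such a point is not good, then one half of the sample either violates its version of (7), or contributes to $\Psi$ a term that is $c\sqrt{nR}$ away from its mean. By Step 1 and a subgaussian bound, this has probability at most $e^{-c(\eta)R}$.

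Condition on that half. The contribution of the other half falls in a given ball of radius $C_1R$ with probability at most
$$\pi=(CR/\sqrt n)^2\,(CR/\sqrt{np})^{p-1}+e^{-cn}.$$
Indeed, its last coordinate is a shifted binomial variable. Given the section, its coordinate along $\beta_0$ (any direction if $\beta_0=0$) is a sum of i.i.d. terms, to which the Berry–Esseen theorem applies. Given all residuals and the components of the $x_i$ in that direction, the other $p-1$ coordinates are independent $N(0,\sum_Hr_i^2)$. Both $|H|$ and $\sum_Hr_i^2$ exceed $cn$ outside an event of probability $e^{-cn}$.

Since $|\mathcal N_R|\,\pi\le(CR/p)^{p+1}$, a union bound proves the claim.

*Step 3.* Let $R$ run through the values $\gamma_1n/2^i\ge s_0$, where $\gamma_1$ is small and $\gamma\ll\gamma_1$. Assume that $\theta^*$ is $\gamma_1n$-good and that the conclusion of Step 2 holds at all these scales. We show by descending induction that $\theta$ is within $R/(2n)$ of an $R$-good point as long as $R\ge C_0s$.

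Suppose this is true for $2R$. Then $\|\theta-\theta^*\|\le2\sqrt{R/n}$, and (7) holds within $R/n$ of $\theta$ with $2R$ on the right. The last coordinate of $\Psi$ gives $|t_{h\pm s}-t_h|\le R/(2n)$ if $C_0$ is large. So the level sets $\{i:v_i>a\}$, $0<a<1$, are sections at points $(\beta,t)$ within $R/n$ of $\theta$. The vector $v$ is the average of their indicators, and $A$ is diagonal. Therefore an $h$-element section $H$ at $\theta$ satisfies $\|\Psi(\theta,H)\|\le s+2\eta R$. The nearest point of $\mathcal N_R$ then has $\|\Psi\|\le C_1R$ and is $R$-good.

Running the induction with $\eta/(4C_0)$ in place of $\eta$ gives the regularity. Its last step gives (8) and $\|\Psi(\theta,H)\|\le Cs$.

For two pairs, apply (7) with $R=\max(s,n\|\theta(\beta')-\theta\|)$ to obtain $R\le Cs$. Finally, $U$ is covered by the symmetric differences of $H$ with the four sections $\{v_i=1\}$, $\{v_i>0\}$, $\{v_i'=1\}$ and $\{v_i'>0\}$. So (5) and (7) give the rest of (9). ∎

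## Sensitivity analysis of the least trimmed squares and of short tapers

In this section we work along an arbitrary sequence of models with $M/p\to0$ and $p/n\to0$, so that $p\to\infty$. No constant depends on the sequence. Put $\kappa=p/h$, and call an index $j$ *ordinary* if $|\|x_j\|^2-p|\le p^{3/4}$.

Let $\mathcal G_0$ be the permutation invariant event, of probability $1-o(1)$, on which

- Assertion 1 holds with $\eta=o(1)$, and Assertion 3 holds with a fixed $\eta$ and $s_0=Cp$;
- $\|X_I\|^2\le C(p+|I|\log(en/|I|))$ for all $I$;
- all but $o(n)$ indices are ordinary.

Let $\mathcal G_k$ consist of the samples obtained from a sample in $\mathcal G_0$ by altering at most $k$ responses with ordinary indices. These sets are analytic, hence universally measurable.

If $v$ is the arrangement of the weights at $\beta$, refitting with these weights shows that

$$\Big\|\sum v_ir_i(\beta)x_i\Big\|^2\le2n\,(L(\beta)-m).\tag{10}$$

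So for a sample in $\mathcal G_2$ and fixed $K$, every $\beta$ with $L(\beta)\le m+K\kappa$ is eventually $Cp$-admissible for the underlying sample in $\mathcal G_0$. Thus (8) and (9) apply to it with $s=Cp$.

**Assertion 4.** For every $\varepsilon>0$ there are $\delta>0$ and $K\ge1$ such that, with probability at least $1-\varepsilon-o(1)$, some $b_*$ satisfies
$$L(b_*)\le m+K\kappa,\qquad\delta\kappa\le\|b_*-\hat\beta\|\le C\kappa.$$

**Proof.** We move one response along the real line and follow the error of the usual leave-one-out approximation of its fitted value (see [4]). This error starts and ends at zero. It jumps up whenever other observations change their weights. We show that it can come back down only when the weights of order $p$ observations change at once.

*Step 1. Walls.* Fix $X$ and regard $m=\min_vQ_v$ as a function of the responses $y$. Its gradient is $2\psi$, where $\psi_i=v_ir_i(\hat\beta)$. The map $\psi$ is piecewise linear and semialgebraic. Up to a set of dimension $n-2$, its discontinuities lie on finitely many smooth hypersurfaces, which we call *walls*.

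At a point of a wall let $(v,\beta,\psi)$ and $(v',\beta',\psi')$ be the limits from the two sides, and put
$$\Delta=\beta'-\beta,\qquad\rho=\psi'-\psi,\qquad I=\{i:v_i\ne v_i'\}.$$
The vector $\rho$ is normal to the wall. Let $\mu$ be the surface measure on the walls, multiplied by $\prod f(y_i)/\|\rho\|$ and integrated over $X$.

The *$j$-th line* through a sample is obtained by varying $y_j$. Write $\sum_{(j)}$ for the sum over its crossings with the walls. As in Stein formulas for discontinuous estimators [9], [11], the area formula gives, for $\xi\ge0$,

$$\int\xi\,|\rho_j|\,d\mu=E\sum\nolimits_{(j)}f(y_j)\,\xi.\tag{11}$$

Along the line, $\psi_j$ has slope $\dot\psi_j\in[0,1]$. Its jumps equal $-|\rho_j|$, because $m$ is a minimum of smooth functions. If the line meets $\mathcal G_2$, then $|\psi_j|\le2u$ on all of it, by Assertion 1. Integration by parts and (11) give

$$\sum\nolimits_{(j)}f|\rho_j|=\int f\dot\psi_j+\int f'\psi_j\le C,\qquad\int_{\mathcal G_2}\|\rho\|^2d\mu\le Cn.\tag{12}$$

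The normal equations say that $X^T\rho=0$, and $\rho_i=-v_ix_i^T\Delta$ for $i\notin I$. Hence

$$S\Delta=X_I^T\rho_I,\qquad\text{where } S=\sum_{i\notin I}v_ix_ix_i^T.\tag{13}$$

On $\mathcal G_2$ we have $\langle I\rangle\le Cp$ by (9), and $S=h(\mathrm{Id}+o(1))$. So there $\hat\beta$ jumps only at walls, and

$$\|X_I\Delta-\kappa\rho_I\|\le C\kappa\|\rho_I\|,\qquad\|\rho\|^2\le2\|\rho_I\|^2.\tag{14}$$

*Step 2. Small and large walls.* Fix a new small $\eta>0$. With $\tau,\delta_0>0$ to be chosen, call a set $I$ *exceptional* in either of two cases:

- $|I|\le\tau p$ and $\|X_IX_I^T-p\,\mathrm{Id}\|>\eta p$;
- $|I|>\tau p$ and $\|X_I^T\varsigma\|\le\delta_0p$ for some $\varsigma\in\{-1,1\}^I$.

We claim that

$$\int_{\mathcal G_2,\ I\text{ exceptional}}\|\rho_I\|^2d\mu=o(n).\tag{15}$$

By (11) and (12), it suffices to show that the $j$-th line crosses an exceptional wall with $j\in I$ with probability $o(1)$. We may assume that the sample lies in $\mathcal G_0$ and that $j$ is ordinary.

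By (9), the set $J=I\setminus\{j\}$ then satisfies $\langle J\rangle\le Cp$ and $\|d_J(\theta(\hat\beta))\|\le Cp^{3/2}/n$. Let $\theta_{-J}$ consist of the estimate and its $h$-th absolute residual, both computed without $J$. This estimate is $Cp$-admissible, so $\theta_{-J}$ is within $Cp/n$ of $\theta(\hat\beta)$. Therefore $\|d_J(\theta_{-J})\|\le Cp^{3/2}/n$. By (6), the probability in question is at most
$$o(1)+\sum_{0\le k\le Cp}(Cp/k)^{3k/2}\,P(\{1,\dots,k+1\}\text{ is exceptional}).$$

For $k+1\le\tau p$, the first factor is at most $e^{C\tau\log(1/\tau)p}$ and, for small $\tau$, the second is at most $2e^{-c\eta^2p}$ by Lemma A.1. For larger $k$, the first factor is at most $e^{Cp}$ and the second is at most $2^{k+1}(C\delta_0/\sqrt\tau)^p$. Choosing $\tau$ and then $\delta_0$ small proves (15).

Call a non-exceptional wall point in $\mathcal G_2$ *small* if $|I|\le\tau p$, and *large* otherwise. On small walls, (13) gives

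$$\|X_I\Delta-\kappa\rho_I\|\le2\eta\kappa\|\rho_I\|,\qquad\Delta^TS\Delta\ge\tfrac12\kappa\|\rho_I\|^2.\tag{16}$$

On a large wall, all but $2M+2=o(p)$ indices of $I$ have an unaltered response and $\{v_i,v_i'\}=\{0,1\}$. For them $\big||\rho_i|-t_h(\beta)\big|\le d_i(\theta(\beta))+|x_i^T\Delta|$. So (9) gives $\|\rho_I-u\varsigma\|=o(\sqrt p)$ for a sign vector $\varsigma$. Then $\|S\Delta\|\ge u\delta_0p-o(p)$, and hence $\|\Delta\|\ge2\delta\kappa$ with $\delta=u\delta_0/4$.

*Step 3. A cut-off.* Put
$$\Gamma=\min\{L(\beta)+L(\beta'):\|\beta-\beta'\|\ge2\delta\kappa\}-2m,\qquad\phi=\min\{1,\Gamma/(K\kappa)\}.$$
Then $\phi=0$ on large walls. On $\mathcal G_0\cap\{\phi<1\}$ the vector $b_*$ exists, so it suffices to show that $E\phi$ is small.

The function $\Gamma$ is locally Lipschitz in $y$. Almost everywhere its gradient is $2(\psi(\beta)+\psi(\beta')-2\psi)$, where $\psi(\beta),\psi(\beta')$ are the weighted residuals at a minimizing pair. On $\mathcal G_2\cap\{\phi<1\}$, (9) gives
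$$\|\psi(\beta)-\psi\|_1\le\sqrt n\,\|X(\beta-\hat\beta)\|+Cp\le Cp,$$
and likewise for $\beta'$. So $\sum_j|\partial_j\phi|\le Cn/K$ almost everywhere on $\mathcal G_2$.

Let $\iota_j$ be the indicator that $j$ is ordinary and that the $j$-th line meets $\mathcal G_1$. Such a line lies in $\mathcal G_2$. Let $\omega_j\le1$ be the oscillation of $\phi$ on its part $|y_j|\le4u$. Since $f(4u)>0$,

$$\sum_jE\,\iota_j\omega_j\le Cn/K.\tag{17}$$

*Step 4. The balance along a line.* Let $\chi(y_j)$ equal 1 on $[-3u,3u]$, vanish outside $[-4u,4u]$, and be linear in between. On a line with $\iota_j=1$ consider
$$a_j=x_j^T\hat\beta-\kappa\psi_j-x_j^T\hat\beta_{-j}.$$
This function vanishes where $v_j=0$. Between crossings, $x_j^T\hat\beta$ has slope $v_j\kappa(1+o(1))$ and $\psi_j$ has slope $v_j(1-o(1))$. So $\dot a_j=o(\kappa)$.

Call a crossing *active* if $j\in I$, and *passive* otherwise. At a passive crossing the downward jump of $\psi_j$ comes from an upward jump of $x_j^T\hat\beta$, so $a_j$ jumps up by at least $|x_j^T\Delta|$. The total increment of $\chi a_j$ is zero, whence

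$$B_j:=\sum_{\text{passive}}\chi|x_j^T\Delta|\le\sum_{\text{active}}\chi|x_j^T\Delta-\kappa\rho_j|+\mathcal R_j,\tag{18}$$

where $\mathcal R_j=\int\chi|\dot a_j|+\int|\dot\chi|(|a_j|+|\psi_j|)$.

We have $\sum_jE\iota_j\mathcal R_j=o(p)$. This is clear for the first integral. The second contributes at most
$$C\sum_jE\,\iota_j\big[1\{v_j>0,\ |Y_j|\ge3u\}+(x_j^T\hat\beta_{-j})^4\big].$$
By (8) and the independence of $x_j$ and $\hat\beta_{-j}$, the fourth powers give $Cn\kappa^2=o(p)$. The indices counted by the indicator have $|x_j^T\hat\beta|\ge u$. On $\mathcal G_2$, any $k\le p$ of them satisfy $u^2k\le C\kappa p\log(n/p)=o(p)$, so their number is $o(p)$.

As $\chi\le Cf$, relations (11), (12), (14), (18) and exchangeability give a bound that we shall need later:

$$E\,\iota_jB_j\le C\kappa.\tag{19}$$

*Step 5. Comparison.* Put $W=\sum_jE\,\iota_j\sum_{\text{passive}}\chi\phi|x_j^T\Delta|$. Multiply (18) by the supremum of $\phi$ on $|y_j|\le4u$, which is at most $\phi+\omega_j$ at every crossing there. By (11),
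$$W\le C\int_{\mathcal G_2}\sum_{j\in I}(\phi+\iota_j\omega_j)\,|\rho_j|\,|x_j^T\Delta-\kappa\rho_j|\,d\mu+o(p).$$
The part with $\phi$ is at most $C\eta p+o(p)$, by (12) and (14)–(16). For the other part, (11), (12) and (17) give $\sum_j\int\iota_j\omega_j^2\rho_j^2\,d\mu\le Cn/K$. The Cauchy–Schwarz inequality and (14) then yield

$$W\le C(\eta+K^{-1/2})\,p+o(p).\tag{20}$$

For a lower bound, take a wall point in $\mathcal G_1$. Let $T$ be the set of ordinary $j$ with $v_j=v_j'=1$ and $|y_j|\le3u$. These indices have $\iota_j=1$ and $|\rho_j|=|x_j^T\Delta|$. The set $T$ differs from a section in $o(n)$ indices, so $S(T)=h(\mathrm{Id}+o(1))$. By (11) and (14)–(16),
$$W\ge c\int_{\mathcal G_1}\phi\,\Delta^TS(T)\Delta\,d\mu\ge c\kappa\int_{\mathcal G_1}\phi\|\rho\|^2d\mu-o(p).$$

Apply (11) to the last integral, keeping only the lines with ordinary $j$ that meet $\mathcal G_0$. On such a line $\sum_{(j)}\chi|\rho_j|\ge\int\chi\dot\psi_j-\mathcal R_j$, and $\dot\psi_j\ge\frac12$ where $v_j=1$. Every sample in $\mathcal G_0$ has at least $n/3$ ordinary indices with $v_j=1$ and $|Y_j|\le3u$. Bounding $\phi$ below by its infimum on $|y_j|\le4u$ and using (17), we get
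$$\int_{\mathcal G_1}\phi\|\rho\|^2d\mu\ge cn\,E\phi-Cn/K-o(n).$$
With (20) this gives $E\phi\le C(\eta+K^{-1/2})+o(1)$. It remains to take $\eta$ small and $K$ large. ∎

A deletion may favour $b_*$, but the fit can also improve by a small move near $\hat\beta$. The next assertion limits what such a move can gain.

**Assertion 5.** For every $\varepsilon>0$ there are $K_1$ and an event $\mathcal F\subset\mathcal G_0$ of probability at least $1-\varepsilon-o(1)$ such that, for every $\ell$ and every fixed $\varrho>0$, eventually
$$P\big(\mathcal F,\ v_\ell=1,\ |r_\ell(\hat\beta_{-\ell})|\le u,\ \|\hat\beta-\hat\beta_{-\ell}\|\le\varrho\kappa,\ x_\ell^T(\hat\beta-\hat\beta_{-\ell})>K_1\kappa\big)\le C\varrho^2.$$

**Proof.** Add an independent observation $(x_0,Y_0)$ and use the weights $(1,w_1,w_2,\dots)$. The objective becomes

$$L^+=L+\sum_k(w_k-w_{k+1})\min\{r_0^2,\,t_{k+1}^2\}.\tag{21}$$

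Suppose that $\mathcal G_0$ holds and $|r_0(\hat\beta)|\le u/2$. Then $\min L^+\le m+u^2/4$. By (21) and Assertion 1, every minimizer $\beta^+$ has $|r_0(\beta^+)|\le u/2$ and gives the new observation weight 1. Hence
$$m^\dagger:=\min(L+r_0^2)\ge m+r_0^2(\beta^+).$$

Let $Y_0\in[u/5,u/3]$ and $|x_0^T\hat\beta|\le u/10$. Move the new response from $x_0^T\hat\beta$, where $\beta^+=\hat\beta$, to $Y_0$. Only passive crossings occur, so $|r_0(\beta^+)-r_0(\hat\beta)|\le B_0+C\kappa$ when $\iota_0=1$. Now apply (19) to the enlarged sample. For any fixed $K'\ge1$, outside an event of probability $C/K'+o(1)$, the condition $Y_0\in[u/5,u/3]$ implies

$$r_0(\hat\beta)\in[u/10,u/2],\qquad m^\dagger\ge m+r_0^2(\hat\beta)-K'\kappa.\tag{22}$$

Put $c_1=\frac12P(Y_0\in[u/5,u/3])$. Let $\mathcal F$ consist of the samples in $\mathcal G_0$ for which (22) has conditional probability at least $c_1$. By Markov's inequality, $P(\mathcal F^c)\le\varepsilon+o(1)$ for large $K'$.

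Write $b=\hat\beta_{-\ell}$, and let $L^-$ be the objective without $\ell$ and with weights $(w_2,w_3,\dots)$. The analogue of (21) shows that $L\le L^-+r_\ell^2$, with equality at $\hat\beta$ if $v_\ell=1$. It also shows that $m\le\min L^-+4u^2$ on $\mathcal G_0$. Let $Z$ have rows $x_\ell^T,x_0^T$. For $a\in R^2$ put $\bar a=(\|a\|,0)$ and
$$\Phi(a)=\min_{\|\zeta\|\le\varrho\kappa}\big(L^-(b+\zeta)-\min L^-+\|a-Z\zeta\|^2\big)^{1/2}.$$

Condition on the other $n-1$ observations. Then $\Phi(a)$ is a $\varrho\kappa$-Lipschitz function of $Z$, and by rotation invariance it has the same law as $\Phi(\bar a)$. The Gaussian Poincaré inequality gives $P(\Phi(a)>\Phi(\bar a)+\kappa)\le4\varrho^2$ for each fixed $a$. The random vector $a=(r_\ell(b),r_0(b))$ has, given $Z$, a density bounded by $f(0)^2$. So for this $a$,

$$P\big(\|a\|\le2u,\ \Phi(a)>\Phi(\bar a)+\kappa\big)\le C\varrho^2.\tag{23}$$

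Suppose that the event of the assertion occurs, and put $\zeta=\hat\beta-b$ and $z=x_\ell^T\zeta$. We may assume $\varrho^2\le c_1/2$. With conditional probability at least $c_1/2$, both (22) and $|x_0^T\zeta|\le\kappa$ hold. Writing $E_0=L^-(\hat\beta)-\min L^-\le4u^2$, we then have
$$\Phi(a)^2\ge m^\dagger-\min L^-\ge E_0+(a_1-z)^2+a_2^2-CK'\kappa,$$
$$\Phi(\bar a)^2\le E_0+(\|a\|-z)^2+\kappa^2\le C.$$
The difference of the squares is at least $2z(\|a\|-a_1)-CK'\kappa$. Here $\|a\|-a_1\ge c$, since $|a_1|\le u$ and $a_2\ge u/11$. If $K_1$ is a large multiple of $K'$, the event in (23) occurs. This proves the assertion. ∎

**Theorem 1.** Let Assumptions $\mathcal A$ hold. For every $\varepsilon>0$ there are $c_\varepsilon,\gamma_\varepsilon>0$ with the following property. If $M\le\gamma_\varepsilon p$ and $p\le\gamma_\varepsilon n$, then for any weights as in Definition 1, with probability at least $1-\varepsilon$:

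(a) $\|\hat\beta-\beta^0\|^2\le Cp/n$, and $\|\hat\beta-\hat\beta_{-\ell}\|\le C(p+\|x_\ell\|)/n$ for all $\ell$;

(b) for at least $c_\varepsilon n$ indices $\ell$,
$$\|\hat\beta-\hat\beta_{-\ell}\|\ge c_\varepsilon\,p/n,$$
and deleting $\ell$ changes the weights of at least $c_\varepsilon p$ other observations;

(c) $c_\varepsilon p^2/n\le V\le Cp^2/n$.

In particular, this holds for LTS whenever $1/\gamma_\varepsilon\le p\le\gamma_\varepsilon n$.

**Proof.** It suffices to obtain probability $1-3\varepsilon-o(1)$ along every sequence as above, with $c_\varepsilon$ independent of the sequence. Part (a) follows from (8) and (9), because $\hat\beta_{-\ell}$ is $C(p+\|x_\ell\|)$-admissible.

For (b), take $b_*,\delta,K$ from Assertion 4 and $\mathcal F,K_1$ from Assertion 5. With $K_2$ to be chosen, consider the indices $\ell$ such that
$$Y_\ell\in[u/4,u/2],\qquad r_\ell(\hat\beta)\in[u/4,u/2],\qquad x_\ell^T(\hat\beta-b_*)\in[K_2\kappa,2K_2\kappa].$$
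We have $\|\hat\beta\|=o(1)$ and $\delta\kappa\le\|\hat\beta-b_*\|\le C\kappa$. By Lemma A.2, outside an event of probability $o(1)$ there are at least $2\vartheta n$ such indices, where $\vartheta=\vartheta(K_2,\delta)>0$.

Let $\ell$ be one of them, write $b=\hat\beta_{-\ell}$, and suppose that $\ell$ is ordinary and $|x_\ell^Tb|\le u/8$. Then $r_\ell(b)\in[u/8,u]$. With $\hat t=t_h(\hat\beta)$, relations (3), (8) and (9) give
$$m+\hat t^2-r_\ell^2(b)-C\kappa\le L_{-\ell}(b)\le L_{-\ell}(b_*)\le m+\hat t^2-r_\ell^2(b_*)+(K+C)\kappa.$$
So $r_\ell(b)\ge r_\ell(b_*)-CK\kappa$, that is, $x_\ell^T(\hat\beta-b)\ge(K_2-CK)\kappa$. Choose $K_2$ so that this exceeds $K_1\kappa$. Then either $\|\hat\beta-b\|>\varrho\kappa$, or the event of Assertion 5 occurs for $\ell$.

On $\mathcal G_0$, count the indices that are not ordinary, or have $|x_\ell^T\hat\beta_{-\ell}|>u/8$, or fall in that event. Their expected number is at most $(C\varrho^2+o(1))n$. Choose $\varrho$ with $C\varrho^2\le\varepsilon\vartheta$. By Markov's inequality, outside a further event of probability $\varepsilon+o(1)$, at least $\vartheta n$ ordinary indices satisfy $\|\hat\beta-\hat\beta_{-\ell}\|>\varrho\kappa$.

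Identity (13) also holds for $\hat\beta$ and $\hat\beta_{-\ell}$, if $\ell$ is given weight zero in the second fit. With (9) it yields $\varrho p\le C\sqrt{p|I|}$, so $|I|\ge c\varrho^2p$. This proves (b).

The upper bound in (c) follows from (a). The lower bound follows from (b), because at least $\alpha n/2$ indices have $\hat\beta_{-\ell}=\hat\beta$. ∎

## Sensitivity analysis of long tapers

**Theorem 2.** Let Assumptions $\mathcal A$ hold. There is $\gamma>0$ with the following property. If the taper is linear, $p\le\gamma M$ and $M\le\gamma n$, then for every $K\ge1$, with probability at least $1-Ce^{-\gamma M}-C/K^2$,
$$\|\hat\beta-\hat\beta_{-\ell}\|\le C\,\frac{K+\|x_\ell\|}{n}\qquad\text{for all }\ell.$$
On the same event $V\le C(K^2+p)/n$, and $\hat\beta$ is within $CM/n$ of the LTS estimate with the same $h$.

**Proof.** We construct a locally strongly convex minorant of $L$ and show that it almost touches $L$ at its own minimizer.

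Fix $\tau\in(0,1)$ with $\tau ug\le\lambda/2$, and put $\sigma=(1+\tau)ng/(2uM)$. Let $\eta$ be a small constant and take $\gamma$ small in terms of $\eta$. Let $\mathcal G$ be the event of Assertions 1 and 3, with $\eta^2$ in place of $\eta$ and $s_0=M$.

*Step 1. The minorant.* Let $\mathcal P$ be the convex hull of the rearrangements of $w$. For a residual vector $r$ put $q_i=r_i^2$, and let $v=v(r)$ be the projection of $-\sigma q$ on $\mathcal P$. Then $v$ attains the minimum in

$$\tilde L(\beta)=\min_{v\in\mathcal P}\Big\{\sum v_ir_i^2(\beta)+\frac{\|v\|^2-\|w\|^2}{2\sigma}\Big\}.\tag{24}$$

The gradient of $\tilde L$ is $-2G(r)$, where $G(r)=\sum v_i(r)r_ix_i$.

Index the coordinates by rank. Call $i<j$ an *inversion* if $w_i-w_j>\sigma(q_j-q_i)$. By Lemma A.3, $v_k\ne w_k$ only if $k$ is an end of an inversion $(i,j)$ with $|v_k-w_k|\le(j-i)/M$. The orthogonality relation in that lemma gives

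$$L-\tilde L=\|w-v\|^2/(2\sigma)\le CM.\tag{25}$$

Both ends of an inversion have squared residuals in $[q_h-1/\sigma,\ q_{h+M}+1/\sigma]$. So a measurably chosen minimizer $\tilde\beta$ of $\tilde L$ is $CM$-admissible. Put $\tilde t=t_h(\tilde\beta)$.

On $\mathcal G$, (9) provides a ball $\mathcal B$ about $\tilde\beta$, of radius $CM/n$, which contains

- $\hat\beta$, the LTS estimate, and every $\hat\beta_{-\ell}$ with $\|x_\ell\|\le M$;
- the minimizers of $\tilde L$ after a set $I$ with $\langle I\rangle\le M$ has been deleted or has had its responses altered.

Apply (7) at $\theta(\tilde\beta)$ with $R$ a large multiple of $M$. Let $\beta\in\mathcal B$, let $t<t'$ lie within $R/(2n)$ of $\tilde t$, and let $H,H'$ be sections at $(\beta,t),(\beta,t')$. Then

$$\big||H|-h-ng(t-\tilde t)\big|\le C\eta^2M,\qquad\|X_{H'\setminus H}\|^2\le ng(t'-t)+C\eta^2M.\tag{26}$$

By the choice of $\sigma$, an inversion satisfies

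$$ng\,(t_j-t_i)\le(j-i)/(1+\tau/2).\tag{27}$$

With (26) this gives $j-i\le C\eta^2M$.

If the residuals in a set $I$ with $\langle I\rangle\le\eta M$ are altered arbitrarily, the same reasoning gives $j-i\le C\eta M$. In both cases the set $F=\{i:0<v_i<1\}$ occupies ranks between $h-C\eta M$ and $h+M+C\eta M$. So $\|X_F\|^2\le(1+C\eta)M$ by (26), and $|r_i|\le u+C\eta$ on $F$.

*Step 2. Convexity.* Let $\beta,\beta'\in\mathcal B$ and $\Delta=\beta'-\beta$. Let $r,r'$ agree with $r(\beta),r(\beta')$ outside a set $I$ with $\langle I\rangle\le\eta M$. We claim that

$$\Delta^T\big(G(r)-G(r')\big)\ge cn\|\Delta\|^2-CnM^{-1/2}\|\Delta\|\,\|r_I-r_I'\|.\tag{28}$$

Differentiate along the segment from $r$ to $r'$. Almost everywhere $\dot v$ is supported on $F$, and $\|\dot v\|^2\le-\sigma\dot v^T\dot q$ because $v$ is a projection on a convex set. Hence
$$\|\dot v\|\le2\sigma(u+C\eta)\big(\|X_F\Delta\|+\|\dot r_I\|\big).$$
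Moreover,
$$-\Delta^T\dot G\ge\sum_{i\notin I}v_i(x_i^T\Delta)^2-\|X_I\Delta\|\,\|\dot r_I\|-(u+C\eta)\|\dot v\|\,\|X_F\Delta\|.$$
The sum is at least $(1-\alpha-C\eta)n\|\Delta\|^2$. Since $2\sigma u^2M=(1+\tau)nug\le(1-\alpha-\lambda/2)n$, (28) follows.

For $I=\emptyset$, (28) says that $\tilde L$ is $cn$-strongly convex on $\mathcal B$. If $G(r)=G(r')=0$, it gives

$$\|X_I\Delta\|\le C\sqrt\eta\,\|r_I-r_I'\|.\tag{29}$$

*Step 3. Long inversions are rare.* Let $N_\nu$ be the number of inversions with $j-i=\nu$ at $\tilde\beta$. We show that

$$E\,[N_\nu1_{\mathcal G}]\le CMe^{-c\nu}.\tag{30}$$

Only $\nu\le C\eta^2M$ matters. Put $k=\lfloor\tau\nu/8\rfloor$ and $D=\nu/((1+\tau/2)ng)$. Fix distinct indices $i_0,\dots,i_k$, forming a set $I$. With $r=r(\tilde\beta)$, let $\mathcal E$ be the event that $\mathcal G$ holds and
$$\big||r_{i_0}|-\tilde t\big|\le2M/(ng),\qquad0\le|r_{i_a}|-|r_{i_0}|\le D\quad(1\le a\le k).$$
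On $\mathcal E$ we have $\langle I\rangle\le\eta M$, by (26).

Fix $X$ and $Y_{I^c}$, and compare two values of $Y_I$ for which $\mathcal E$ holds. Their thresholds $\tilde t$ differ by at most $CM/n$. So $r_I$ ranges over a set of volume at most $C(M/n)(2D)^k$. By (29), $Y_I=r_I+X_I\tilde\beta$ is a $(1+C\sqrt\eta)$-Lipschitz function of $r_I$. The values of $Y_I$ in $\mathcal E$ therefore have volume at most
$$C(M/n)(2D)^k(1+C\sqrt\eta)^{k+1}.$$

To bound their density, let $b$ minimize $\tilde L$ for the sample without $I$. Let $r'$ equal $r(b)$ outside $I$, and put $r_i'=\mathrm{sign}(r_i)(\tilde t+2M/(ng))$ on $I$. By Step 1, $v(r')$ vanishes on $I$. Outside $I$ it is then the projection for the reduced sample, so $G(r')=0$. Now (29) gives $\|X_I(\tilde\beta-b)\|\le\eta\sqrt{k+1}$. Since $f$ is Lipschitz, the inequality of arithmetic and geometric means gives, on $\mathcal E$,
$$\prod_{i\in I}f(Y_i)\le\big(f(u)+C\eta+C\|X_Ib\|/\sqrt{k+1}\big)^{k+1}.$$

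The vector $b$ is independent of $X_I$ and $Y_I$, and $\|b\|\le\eta$ on $\mathcal E$. By Minkowski's inequality, the expectation of the right side over $\{\|b\|\le\eta\}$ is at most $(f(u)+C\eta)^{k+1}$. Thus
$$P(\mathcal E)\le C(M/n)\big((1+C\sqrt\eta)\,gD\big)^k.$$

By (27), each inversion counted in $N_\nu$ supplies at least $(\nu-k)^k$ such tuples, with $i_0$ its lower end. Hence
$$E\,[N_\nu1_{\mathcal G}]\le CM\Big(\frac{1+C\sqrt\eta}{(1+\tau/2)(1-\tau/8)}\Big)^k.$$
For small $\eta$ this is (30).

*Step 4. Deletion.* By (25) and (30),
$$E\big[(L(\tilde\beta)-\tilde L(\tilde\beta))1_{\mathcal G}\big]\le\frac1{\sigma M^2}\sum_\nu\nu^2E\,[N_\nu1_{\mathcal G}]\le\frac Cn.$$
So this gap is at most $K^2/n$ with the probability stated in the theorem. Strong convexity then gives $L(\beta)-m\ge cn\|\beta-\tilde\beta\|^2-K^2/n$ on $\mathcal B$. Using this also at $\hat\beta$, we obtain
$$L(\beta)-m\ge cn\|\beta-\hat\beta\|^2-CK^2/n,\qquad\beta\in\mathcal B.$$

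By (3), $L_{-\ell}-L=M^{-1}\sum_{k=h+1}^{h+M}(t_k^2-r_\ell^2)_+$. By (26), this function is $C(1+\|x_\ell\|)$-Lipschitz on $\mathcal B$. If $\|x_\ell\|\le M$, the inequality $L_{-\ell}(\hat\beta_{-\ell})\le L_{-\ell}(\hat\beta)$ therefore yields
$$cn\|\hat\beta_{-\ell}-\hat\beta\|^2-CK^2/n\le C(1+\|x_\ell\|)\,\|\hat\beta_{-\ell}-\hat\beta\|,$$
which gives the required bound. If $\|x_\ell\|>M$, the bound follows from (9) with $s=C\|x_\ell\|$. The bound on $V$ follows from $\sum\|x_\ell\|^2\le2np$. ∎

## Conclusions

Under Assumptions $\mathcal A$, the high sensitivity of LTS suspected in [14] is real, and it is governed by the dimension. It needs no outliers and no leverage points. When $p$ is a small fixed fraction of $n$, deleting one observation often moves LTS by an amount of the order of its whole estimation error. Smoothing over much fewer than $p$ ranks does not change this order. A linear taper over a large multiple of $p$ ranks restores the order $\sqrt p/n$. The resulting estimator is still scale and regression equivariant, and it differs from LTS by only $O(p/n)$.

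Instability of a high breakdown estimator was observed by Hettmansperger and Sheather [5] for the least median of squares. The asymptotic results on LTS and the least weighted squares in [7], [14], [15] and [16] keep $p$ fixed. In growing dimension, the effect of one deletion is understood for smooth convex $M$-estimators, where it has the order $\sqrt p/n$; see [4] and [2]. The latter paper names non-convex problems as a direction for further work. The results on non-convex losses in [8] and [13] need smoothness or weak convexity, which the objective (2) lacks. The simultaneous change of many weights in Theorem 1 resembles the equilibrium avalanches of spin glasses, computed by the replica method in [6]. The projection in (24) is the one behind the soft sorting of Blondel et al. [1], who used it to define a softened LTS. Here it serves only as a tool of proof.

Our theorems concern exact minimizers, Gaussian regressors without intercept, and small $(p+M)/n$. They locate the transition only up to constant factors in $M/p$, and Theorem 2 covers only the linear taper.

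## Appendix

**Lemma A.1.** ([3], Theorem II.13) Let $Z$ be a $k\times p$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, its $\min(k,p)$ singular values are within $\sqrt{\min(k,p)}+t$ of $\sqrt{\max(k,p)}$. By a union bound, with probability at least $1-e^{-t}$ all sets $I$ satisfy $\|X_I\|^2\le C(p+t+|I|\log(en/|I|))$.

**Lemma A.2.** (The Vapnik–Chervonenkis inequality; see [12], Section 8.3, combined with bounded differences.) With probability at least $1-e^{-t}$, the empirical and true distributions of $(x_i,Y_i)$ differ by at most $C\sqrt{(p+t)/n}$ on every intersection of at most six half-spaces.

**Lemma A.3.** ([1], Proposition 3, and standard properties of isotonic regression.) Let $q_1\le\dots\le q_n$, and let $v$ be the projection of $-\sigma q$ on $\mathcal P$. Then $v$ is nonincreasing, and $\zeta=v+\sigma q$ is the nondecreasing isotonic regression of $\xi=w+\sigma q$. In particular,
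$$\zeta^T(\xi-\zeta)=0,\qquad\min_{j\ge k}\xi_j\le\zeta_k\le\max_{i\le k}\xi_i.$$

## References

[1] Blondel, M., Teboul, O., Berthet, Q., Djolonga, J. (2020): Fast differentiable sorting and ranking. *Proc. ICML*; arXiv:2002.08871.

[2] Cui, H. (2026): Influence diagnostics in high-dimensional M-estimation: precise asymptotics. arXiv:2607.09250.

[3] Davidson, K. R., Szarek, S. J. (2001): Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 317–366.

[4] El Karoui, N., Bean, D., Bickel, P. J., Lim, C., Yu, B. (2013): On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* 110, 14557–14562.

[5] Hettmansperger, T. P., Sheather, S. J. (1992): A cautionary note on the method of least median squares. *Amer. Statist.* 46, 79–83.

[6] Le Doussal, P., Müller, M., Wiese, K. J. (2012): Equilibrium avalanches in spin glasses. *Phys. Rev. B* 85, 214402.

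[7] Mašíček, L. (2004): Optimality of the least weighted squares estimator. *Kybernetika* 40, 715–734.

[8] Mei, S., Bai, Y., Montanari, A. (2018): The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2747–2774.

[9] Mikkelsen, F. R., Hansen, N. R. (2018): Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 54, 819–841.

[10] Rousseeuw, P. J. (1984): Least median of squares regression. *J. Amer. Statist. Assoc.* 79, 871–880.

[11] Tibshirani, R. J. (2015): Degrees of freedom and model search. *Statist. Sinica* 25, 1265–1296.

[12] Vershynin, R. (2018): *High-Dimensional Probability*. Cambridge University Press.

[13] Vilucchio, M., Dandi, Y., Pirio Rossignol, M., Gerbelot, C., Krzakala, F. (2025): Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.

[14] Víšek, J. Á. (2006): Least trimmed squares – sensitivity study. *Proc. Prague Stochastics 2006*.

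[15] Víšek, J. Á. (2011): Consistency of the least weighted squares under heteroscedasticity. *Kybernetika* 47, 179–206.

[16] Zuo, Y. (2024): Large sample behavior of the least trimmed squares estimator. *Mathematics* 12, 3586; arXiv:2210.06460.
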